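# The Order of Quadratic-Bilinear Realizations of Generic Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many states a quadratic-bilinear (QB) system needs in order to reproduce the input-output map of a polynomial system with $n$ states and degree $d\ge3$. For almost every such system, with $d$ fixed and $n\to\infty$, the answer is governed by how the input enters. It is $\Theta(n^{d-1})$ for bilinear inputs, and $\Theta(n^{\lceil d/2\rceil})$ for $n$ additive inputs and $n$ outputs. For a fixed number of additive inputs, it lies between $\Omega(n^{(d+1)/3})$ and $O(n^{\lceil (d+1)/3\rceil})$, and these bounds agree when $3$ divides $d+1$. The lower bounds apply to all QB systems in explicit state-space form, whether or not they come from a lifting. The last upper bound comes from an explicit lifting whose variables include the vector field and its derivatives. We also show that an optimal quadratization of almost every polynomial ODE has $\binom{n+d}{d}^{1/3}$ variables, up to a factor polynomial in $n$ and $d$, and $\Theta(d^{n/3})$ variables for fixed $n$.

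**Key words.** Model order reduction, polynomial systems, quadratic-bilinear systems, lifting, quadratization, minimal realization.

**AMS subject classifications.** 34C20, 68Q17, 93B11, 93B20, 93C10

## 1. Introduction

Many system-theoretic methods for nonlinear model order reduction (MOR) first add variables until the system is quadratic-bilinear (QB). The result is then reduced by interpolation or balancing; see, e.g., [2, 4, 11, 14]. The QB form is usually regarded as no loss of generality. In MOR, however, the number of states is the quantity of interest, so one would like to know how many states this form costs.

We study this question for polynomial systems

$$
\dot x=Ax+\sum_{\xi=2}^d H_\xi x^{\otimes\xi}+\sum_{\eta=1}^d N_\eta\,(u\otimes x^{\otimes\eta})+Bu,\qquad x(0)=0,\qquad y=Cx, \tag{1.1}
$$

with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $y(t)\in\mathbb R^q$ and $m,q\ge1$. We call $n$ the *order* and $d$ the *degree*. The input is *additive* if all $N_\eta$ vanish, and *bilinear* if $N_\eta=0$ for $\eta\ge2$. A QB system has degree two and bilinear input.

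Benner and Goyal [3] proposed to reduce (1.1) without passing through the QB form. In their FitzHugh–Nagumo experiment, a cubic model of order 6 was about as accurate as a QB model of order 20. They also asked for the least number of auxiliary variables in the related problem of polynomialization. Their experiments leave open whether such a gap is caused by the chosen lifting and algorithm, or can be a limitation of QB systems themselves.

Most of what is known concerns liftings by monomials. Every polynomial ODE has a monomial quadratization [9, 11], and monomials of degree at most $d$ suffice even with bilinear inputs [5]. Finding a smallest monomial quadratization is NP-hard [12], but practical algorithms exist [5, 6]. Recent work treats PDEs [17] and stability [7, 8]. With negative powers, one new variable per term is enough [6]. Alauddin [1] showed for scalar ODEs that general polynomials can do better than monomials, and their systematic use is listed as an open problem in [6, 13]. For non-monomial liftings, we know of no earlier lower bound that is superlinear in $n$ or unbounded in $d$.

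Here we bound the smallest order of a QB system with the same input-output map as (1.1). For fixed $d\ge3$ and $n\to\infty$, the following holds for almost every system in each class.

| Class | Smallest QB order | Statement |
|---|---|---|
| additive input, $m$ fixed | $\Omega(n^{(d+1)/3})$ and $O(n^{\lceil(d+1)/3\rceil})$ | Theorem 5.1 |
| additive input, $m=q=n$ | $\Theta(n^{\lceil d/2\rceil})$ | Theorem 5.2 |
| bilinear input | $\Theta(n^{d-1})$ | Theorem 5.4 |
| all systems (1.1) | no QB realization | Proposition 5.6 |

The upper bounds hold for every system in the class. The lower bounds do not assume that the QB states are functions of $x$. They remain valid if the Markov parameters only have to be matched in the limit.

The first row rests on a new lifting. For example, it quadratizes every quintic ODE with $O(n^2)$ variables. This is optimal for almost every quintic ODE, whereas monomial liftings almost always need $\Omega(n^4)$ variables. Corollary 4.4 gives the corresponding bounds for every target degree and for growing $d$.

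The results have two limits. The first row leaves a gap of at most $O(n^{2/3})$ when $3\nmid d+1$, which includes $d=3$. Also, we do not treat approximation at a fixed tolerance, descriptor systems with algebraic constraints, or liftings that use derivatives of the input.

Several tools are borrowed. Splitting monomials into a few factors and counting parameters are classical in polynomial evaluation. Our two splittings are modeled on Paterson and Stockmeyer [18] and Lovett [15]. The additional difficulty here is that the time derivative of every new variable must again be quadratic. Dimension counts for spaces of derivatives and homogeneous components are familiar from circuit lower bounds [16]. The formal coordinates in Lemma 2.3 come from the realization theory of Fliess [10].

Section 2 introduces liftings and realizations. Section 3 constructs small liftings, and Section 4 proves lower bounds for every target degree. Section 5 treats QB systems, and Section 6 concludes.

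The following notation is used throughout.

- $\mathcal P_k\subset\mathbb R[x]$ is the space of polynomials of degree at most $k$.
- $\mathcal P_{[k]}$ is the space of homogeneous polynomials of degree $k$. Its dimension is $\pi_k=\binom{n+k-1}{k}$. The component of degree $k$ of a power series $p$ is $p^{[k]}$.
- For subspaces $\mathcal U,\mathcal V\subset\mathbb R[x]$, the span of all products is $\mathcal U\mathcal V$, and powers are defined accordingly. The span of all $\partial_jv$ with $v\in\mathcal V$ is $\partial\mathcal V$.
- $M=\binom{n+d}{d}$ is the number of monomials of degree at most $d$.
- "Almost every" refers to Lebesgue measure on the coefficients. A nonzero polynomial in the coefficients is nonzero almost everywhere.

## 2. Liftings and Markov Parameters

We first describe liftings, which give our upper bounds. We then define the larger class of models covered by our lower bounds.

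### 2.1. Liftings of polynomial systems

Write (1.1) as
$$
\dot x=f_0(x)+\sum_{i=1}^m u_if_i(x),
$$
and let $D_i=\sum_jf_{ij}\partial_j$ be the derivative along $f_i$.

**Definition 2.1.** Let $e\ge2$. A finite-dimensional space $\mathcal V$ with $\mathcal P_1\subset\mathcal V\subset\mathbb R[x]$ is a *lifting of degree $e$* if $D_i\mathcal V\subset\mathcal V^e$ for $0\le i\le m$. It is a *QB lifting* if $D_0\mathcal V\subset\mathcal V^2$ and $D_i\mathcal V\subset\mathcal V$ for $i\ge1$. Its *order* is $\dim\mathcal V-1$.

Choose a basis $1,\varphi_1,\dots,\varphi_r$ of $\mathcal V$ with $\varphi(0)=0$ and $\varphi_j=x_j$ for $j\le n$. Then $D_i\varphi=F_i(\varphi)$ for polynomial maps $F_i$ of the required degrees, and $F_0(0)=0$. Hence $z=\varphi(x)$ solves a system of the form (1.1) with the same output.

The definition also applies to an ODE $\dot x=f(x)$ with arbitrary $f\in\mathcal P_d^n$, on setting $m=0$. For $e=2$, it is then the usual notion of quadratization [6], except that our order includes the $n$ original variables.

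**An illustrative example.** Let $\dot x=f(x)$ have degree five. Introduce
$$
v=f(x),\qquad J=f'(x),\qquad X=xx^T,\qquad Y=vx^T.
$$
Then
$$
\dot x=v,\quad \dot v=Jv,\quad \dot X=Y+Y^T,\quad \dot Y=JY+vv^T,\quad \dot J=\sum_l v_l\,\partial_lf'(x).
$$
The entries of $\partial_lf'$ have degree at most three, and $v_lx_ax_bx_c=Y_{la}X_{bc}$. Thus the last equation is quadratic as well. The order is at most $5n(n+1)/2$. For $n=20$, this is $1050$, compared with $10625$ nonconstant monomials of degree at most four.

### 2.2. Realizations and Markov parameters

A *model* of order $r$ and degree $e$ is a system
$$
\dot z=F_0(z)+\sum_{i=1}^m u_iF_i(z),\qquad z(0)=0,\qquad \hat y=\hat Cz+\hat c,
$$
with $z(t)\in\mathbb R^r$ and polynomial maps $F_i$ of degree at most $e$. It is QB if $\deg F_0\le2$ and $\deg F_i\le1$ for $i\ge1$. We allow $F_0(0)\ne0$, so any initial state is covered by a translation. Quantities belonging to a model carry a hat.

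For a word $w=i_1\cdots i_l$ over $\{0,\dots,m\}$, possibly empty, put $D_w=D_{i_1}\cdots D_{i_l}$. The *Markov parameters* are
$$
h_w=(D_wy)(0),
$$
where $y$ is regarded as the function $Cx$. They are polynomials in the coefficients of the system.

Suppose that the input takes constant values $v^1,\dots,v^l$ for short durations $t_1,\dots,t_l$. The final output is analytic in the durations, with Taylor series
$$
\big(\exp(t_1D(v^1))\cdots\exp(t_lD(v^l))\,y\big)(0),\qquad D(v)=D_0+\sum_iv_iD_i. \tag{2.1}
$$
The coefficient of $t_1\cdots t_l$ is a polynomial in the $v^j$ whose coefficients are the $h_w$ with $|w|=l$. Therefore, a model has the same response to all such inputs if and only if $\hat h_w=h_w$ for all $w$. We then call it a *realization*.

**Definition 2.2.** For a system (1.1), let $\overline r_e$ be the least order of a lifting of degree $e$, and let $r_e$ be the least order of a realization of degree $e$. Let $\underline r_e$ be the least $r$ such that every finite set of Markov parameters can be approximated arbitrarily well by models of order $r$ and degree $e$. Define $\overline r_{\rm QB}$, $r_{\rm QB}$ and $\underline r_{\rm QB}$ in the same way. The minimum of an empty set is $\infty$.

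In both cases,
$$
\underline r\le r\le\overline r .
$$
We bound $\overline r$ from above and $\underline r$ from below.

The states of a model need not be functions of $x$. The next lemma nevertheless lets us replace them by power series in $x$.

**Lemma 2.3.** *Suppose that there are iterated commutators $X_1,\dots,X_n$ of $D_0,\dots,D_m$, possibly of length one, whose vector fields are linearly independent at $0$. Then every model determines an algebra homomorphism $\sigma:\mathbb R[z]\to\mathbb R[[x]]$ with the following properties.*

1. *The series $\sigma(z_l)$ have no constant term.*
2. *For every word $w$, each Taylor coefficient of $\sigma(\hat D_w\hat y)-D_wy$ is a finite linear combination of the differences $\hat h_{w'}-h_{w'}$. The weights do not depend on the model.*

*The hypothesis holds if $(A,b)$ is controllable, where $b$ is the first column of $B$.*

*Proof.* For $p\in\mathbb R[x]$ and formal variables $t_1,\dots,t_n$, set
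$$
Tp=\sum_{l\ge0}\frac1{l!}\Big(\big(\textstyle\sum_jt_jX_j\big)^lp\Big)(0).
$$
By the Leibniz rule, $T$ is an algebra homomorphism. Hence $Tp=p\circ\psi$, where $\psi=Tx$. The series $\psi$ has no constant term, and its linear part is invertible by hypothesis. It therefore has a formal inverse.

Define $\hat T$ using the same commutators of the $\hat D_i$, and put $\sigma(p)=(\hat Tp)\circ\psi^{-1}$. This is an algebra homomorphism with property 1. Moreover,
$$
\sigma(\hat D_w\hat y)-D_wy=\big(\hat T\hat D_w\hat y-TD_wy\big)\circ\psi^{-1}.
$$
Expanding the commutators writes each coefficient of $TD_wy$ as a finite linear combination of Markov parameters. The same combination gives the corresponding coefficient of $\hat T\hat D_w\hat y$. Since $\psi$ does not depend on the model, property 2 follows.

Finally, take $X_1=D_1$ and $X_{j+1}=[D_0,X_j]$. Since $f_0(0)=0$, the vector field of $X_j$ has the value $(-A)^{j-1}b$ at $0$. ∎

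## 3. Construction of Low-Order Liftings

Throughout this section, $2\le e<d$, and $\mathcal F\subset\mathcal P_d$ is a subspace of dimension at most $s$, where $s\ge1$. We construct spaces $\mathcal V$ such that
$$
\mathcal P_1\subset\mathcal V,\qquad \mathcal F\,\partial\mathcal V\subset\mathcal V^e. \tag{3.1}
$$
Such a space is a lifting of degree $e$ whenever all $f_{ij}$ belong to $\mathcal F$. Thus $s=(m+1)n$ suffices for every system. Note that $\mathcal V\subset\mathcal V^2\subset\mathcal V^e$, because $1\in\mathcal V$.

### 3.1. Systems of fixed degree

We begin by extending the quintic example.

**Theorem 3.1.** *Let $k=\lceil(d+1)/(e+1)\rceil$. The space*
$$
\mathcal V=\mathcal P_k+\mathcal F\mathcal P_{k-1}+\sum_{j=1}^{k-1}\partial^j\mathcal F \tag{3.2}
$$
*satisfies (3.1), and*
$$
\dim\mathcal V\le\binom{n+k}{k}+2s\binom{n+k-1}{k-1}.
$$
*If $\mathcal F$ is invariant under differentiation in a constant direction, then so is $\mathcal V$.*

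*Proof.* Since $d>e$, we have $k\ge2$. Hence $\mathcal V$ contains both $\mathcal F$ and $\partial\mathcal F$. For the first two summands,
$$
\mathcal F\,\partial\mathcal P_k=\mathcal F\mathcal P_{k-1}\subset\mathcal V,
$$
$$
\mathcal F\,\partial(\mathcal F\mathcal P_{k-1})\subset(\partial\mathcal F)(\mathcal F\mathcal P_{k-1})+\mathcal F(\mathcal F\mathcal P_{k-2})\subset\mathcal V^2.
$$
For $j<k-1$, we have $\mathcal F\,\partial^{j+1}\mathcal F\subset\mathcal V^2$. For $j=k-1$, the choice of $k$ gives $d-k\le(k-1)+(e-1)k$. Therefore,
$$
\mathcal F\,\partial^k\mathcal F\subset\mathcal F\mathcal P_{d-k}\subset(\mathcal F\mathcal P_{k-1})\,\mathcal P_k^{\,e-1}\subset\mathcal V^e.
$$
This proves (3.1).

The dimension bound follows by counting the multi-indices of length at most $k-1$. A constant directional derivative preserves each $\mathcal P_j$ and commutes with all partial derivatives. If it preserves $\mathcal F$, it therefore preserves each summand in (3.2). ∎

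### 3.2. Systems of large degree

If $d$ is large compared with $n$, then $\mathcal P_k$ is too large. We replace it by a sparser space, and end the chain of derivatives after one step.

**Lemma 3.2.** *Let $\mathcal M_0\subset\mathcal M$ be finite-dimensional spaces of polynomials with*
$$
\mathcal P_1\subset\mathcal M,\qquad \mathcal P_d\subset\mathcal M_0^{\,e+1},\qquad \partial\mathcal M_0\subset\mathcal M,\qquad \partial\mathcal M\subset\mathcal M^2 .
$$
*Then some $\mathcal V$ satisfies (3.1) with $\dim\mathcal V\le4n^2s\dim\mathcal M$.*

*Proof.* Put $\mu=\dim\mathcal M$. The space $\partial^2\mathcal F\subset\mathcal P_d$ has a basis with at most $n^2s$ elements. Write each of them as $\sum_b b\,G_b$, where $b$ runs through a basis of $\mathcal M_0$ and $G_b\in\mathcal M_0^{\,e}$. Let $\mathcal G$ be the span of all these $G_b$. Then
$$
\mathcal G\subset\mathcal M_0^{\,e},\qquad \partial^2\mathcal F\subset\mathcal M_0\mathcal G,\qquad \dim\mathcal G\le n^2s\mu .
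$$
Set $\mathcal V=\mathcal M+\mathcal F\mathcal M+\partial\mathcal F+\mathcal G$. The Leibniz rule gives
$$
\begin{aligned}
\mathcal F\,\partial\mathcal M&\subset(\mathcal F\mathcal M)\mathcal M, &
\mathcal F\,\partial(\mathcal F\mathcal M)&\subset(\partial\mathcal F)(\mathcal F\mathcal M)+(\mathcal F\mathcal M)^2,\\
\mathcal F\,\partial^2\mathcal F&\subset(\mathcal F\mathcal M)\mathcal G, &
\mathcal F\,\partial\mathcal G&\subset(\mathcal F\mathcal M)\mathcal M^{e-1}.
\end{aligned}
$$
All four spaces lie in $\mathcal V^e$. Finally, $\dim\mathcal V\le\mu+s\mu+ns+n^2s\mu\le4n^2s\mu$. ∎

**Theorem 3.3.** *Every system (1.1), and every ODE of degree at most $d$ (with $m=0$), satisfies*
$$
\overline r_e+1\le4(m+1)n^3\Big(2(e+1)\big\lceil(d+1)^{1/(e+1)}\big\rceil\Big)^n, \tag{3.3}
$$
$$
\overline r_e+1\le16(m+1)\,n^6d\;M^{1/(e+1)}. \tag{3.4}
$$

*Proof.* We apply Lemma 3.2 twice, with $s=(m+1)n$.

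For (3.3), let $K=\lceil(d+1)^{1/(e+1)}\rceil\ge2$ and
$$
S_0=\{aK^i:0\le a<K,\ 0\le i\le e\},\qquad S=S_0\cup\{t-1:t\in S_0,\ t\ge1\}.
$$
Let $\mathcal M_0$ and $\mathcal M$ be spanned by the monomials with all exponents in $S_0$ and in $S$, respectively. Then $\mathcal P_1\subset\mathcal M$ and $\partial\mathcal M_0\subset\mathcal M$. Writing exponents in base $K$ shows that $\mathcal P_d\subset\mathcal M_0^{\,e+1}$.

To obtain $\partial\mathcal M\subset\mathcal M^2$, it suffices to show that $t-1\in S+S$ for every positive $t\in S$. This is clear for $t\in S_0$. Otherwise, $t=aK^i-1$, with $i\ge1$ if $a=1$, and
$$
t-1=\begin{cases}\big((a-1)K^i-1\big)+(K^i-1),&a\ge2,\\ \big((K-1)K^{i-1}-1\big)+(K^{i-1}-1),&a=1.\end{cases}
$$
Since $|S|\le2(e+1)K$, the bound (3.3) follows.

For (3.4), let $K=M^{1/(e+1)}$. Consider a monomial of degree $\tau\ge1$ whose smallest and largest variable indices are $i$ and $j$. Define its *size* as $\binom{j-i+\tau}{\tau}$, the number of monomials of degree $\tau$ in $x_i,\dots,x_j$.

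Let $\mathcal S$ be spanned by $1$ and the monomials of degree at most $d$ and size at most $K$. Each triple $(i,j,\tau)$ contributes at most $K$ monomials, so $\dim\mathcal S\le1+n^2dK$. Passing to a divisor does not increase the size. Thus $\mathcal M_0=\mathcal M=\mathcal S\mathcal P_1$ is closed under partial derivatives, contains $\mathcal P_1$, and has dimension at most $4n^3dK$.

Write any monomial of degree at most $d$ as a word in the variables, with nondecreasing indices. Repeatedly remove the shortest prefix of size greater than $K$, as long as there is one. Each removed block belongs to $\mathcal M$, and so does the remainder.

Suppose that $e+1$ blocks were removed. Replace each by an arbitrary monomial of the same degree in the same range of variables. The concatenated words are still sorted and are pairwise different. This gives more than $K^{e+1}=M$ monomials of degree at most $d$, a contradiction. Hence at most $e$ blocks are removed, and $\mathcal P_d\subset\mathcal M^{e+1}$. Lemma 3.2 now gives (3.4). ∎

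### 3.3. Computational aspects and parametric systems

For additive inputs, the proof of Theorem 3.1 yields a QB system without any search. Algorithm 1 lists the steps. Square brackets denote states, with $[1]=1$, and linearly dependent states are retained.

**Algorithm 1** (QB lifting for additive inputs).

*Input:* The drift $f_0$ of degree $d\ge3$ and the matrices $B,C$.

*Output:* A QB system with the same input-output map.

1. Set $k=\lceil(d+1)/3\rceil$. List the polynomials $g=D_1^{a_1}\cdots D_m^{a_m}f_{0j}$ with $|a|\le d$ and $1\le j\le n$.
2. Introduce the states $[x^\beta]$ for $1\le|\beta|\le k$, $[x^\beta g]$ for $|\beta|<k$, and $[\partial^\beta g]$ for $1\le|\beta|<k$. Initialize them by evaluation at $x=0$.
3. Form the drift from
$$
\begin{aligned}
D_0[x^\beta]&=\textstyle\sum_j\beta_j\,[(x^\beta/x_j)f_{0j}],\\
D_0[x^\beta g]&=\textstyle\sum_j\big([\partial_jg]\,[x^\beta f_{0j}]+\beta_j\,[g]\,[(x^\beta/x_j)f_{0j}]\big),\\
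D_0[\partial^\beta g]&=\textstyle\sum_j[f_{0j}]\,[\partial_j\partial^\beta g]\qquad(|\beta|<k-1).
\end{aligned}
$$
4. For $|\beta|=k-1$, expand $\partial_j\partial^\beta g$ into monomials $x^\gamma x^{\gamma'}$ with $|\gamma|<k$ and $|\gamma'|\le k$. Express $D_0[\partial^\beta g]$ through the products $[x^\gamma f_{0j}]\,[x^{\gamma'}]$.
5. Form the input terms by the Leibniz rule, and retain $y=Cx$.

**Remark 3.4.** The coefficients of $f_0$ enter only in Step 4 and in the initial state, and they enter linearly. For constant $B$, an affine parameter dependence of the drift, as considered in [3], is therefore preserved. The order does not depend on the number of parameters.

## 4. Lower Bounds for a Prescribed Degree

We now compare the number of independent Markov parameters with the number of coefficients of a model. We use two standard facts. Polynomials whose Jacobian has full row rank at some point are algebraically independent. More than $N$ polynomials in $N$ variables are algebraically dependent.

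Put $\nu=\lfloor(n-1)/3\rfloor$ and
$$
\kappa=\max\Big\{M-1,\ \nu\Big(\tbinom{\nu+d}{d}-1\Big)\Big\}.
$$
For fixed $d$, we have $\kappa=\Omega(n^{d+1})$.

**Lemma 4.1.** *Let $d\ge2$. On the class of systems (1.1) with $m=q=1$ and additive input, there are $\kappa$ algebraically independent Markov parameters.*

*Proof.* It suffices to find an affine family with $\kappa$ parameters in which the Markov parameters determine the member. Indeed, apply Hilbert's basis theorem to the differences $h_w(p)-h_w(\tilde p)$ between two members. It shows that finitely many Markov parameters already define an injective polynomial map on $\mathbb R^\kappa$. By the constant rank theorem, this map has rank $\kappa$ somewhere.

We give one family for each term in the maximum. The first is
$$
\dot x_j=x_{j+1}\ (j<n),\qquad \dot x_n=p(x)+u,\qquad y=x_1,
$$
with $p\in\mathcal P_d$ and $p(0)=0$. Its linear part is controllable, and $x_j=D_0^{j-1}y$, $p=D_0^ny$. Suppose that the member given by $\tilde p$ has the same Markov parameters, and regard it as a model. Lemma 2.3 gives $\sigma(z_j)=x_j$ and $\sigma(\tilde p(z))=p(x)$. Hence $\tilde p=p$.

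For the second family, assume $\nu\ge1$. Choose real numbers $\lambda_1,\dots,\lambda_\nu,\mu_1,\dots,\mu_\nu$ that are linearly independent over $\mathbb Q$. Consider
$$
\dot a_j=\lambda_ja_j+u,\qquad \dot b_j=\mu_jb_j+u,\qquad \dot c_j=\sum_{1\le|\alpha|\le d}p_{j\alpha}a^\alpha,\qquad \dot y=\sum_{j=1}^\nu b_jc_j .
$$
This uses $3\nu+1$ states. Any remaining states have zero derivative.

Apply $u=1$ for a short time $t_0>0$, followed by $u=0$. The values $a_j(t_0)$ and $b_j(t_0)$ are nonzero and independent of the $p_{j\alpha}$. With suitable constants $\gamma_j$,
$$
\dot y(t_0+t)=\sum_j\gamma_j\exp(\mu_jt)+\sum_{j,\alpha}p_{j\alpha}\frac{b_j(t_0)\,a(t_0)^\alpha}{\lambda\cdot\alpha}\exp\big((\mu_j+\lambda\cdot\alpha)t\big).
$$
All exponents are distinct. Thus this response determines every $p_{j\alpha}$. By (2.1), so do the Markov parameters. ∎

**Theorem 4.2.** *Let $d,e\ge2$. Almost every system (1.1) satisfies*
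$$
2(\underline r_e+1)^{e+1}\ge\kappa .
$$
*The same holds for almost every system with additive input.*

*Proof.* Use only the first input and the first output. Let $h=(h_{w_1},\dots,h_{w_\kappa})$ be the Markov parameters from Lemma 4.1. They are algebraically independent on either class.

For a model of order $r$, the vector $\hat h$ depends polynomially on $F_0$, $F_1$ and the first output. The number of coefficients involved is
$$
2r\binom{r+e}{e}+r+1\le2(r+1)^{e+1}.
$$
If the right-hand side is less than $\kappa$, there is a nonzero polynomial $Q$ with $Q(\hat h)=0$ for all such models. By continuity, $Q(h)=0$ for every system with $\underline r_e=r$. But $Q(h)$ is a nonzero polynomial in the system coefficients, so these systems form a null set. ∎

For ODEs without input, a single trajectory is enough.

**Theorem 4.3.** *For almost every $f\in\mathcal P_d^n$, the ODE $\dot x=f(x)$ satisfies $(\overline r_e+1)^{e+1}\ge nM$.*

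*Proof.* Start at $\mathbf 1=(1,\dots,1)^T$. The derivatives $x_j^{(l)}(0)$ are polynomials in the $nM$ coefficients of $f$. Consider their Jacobian at $f=\Lambda x$, where $\Lambda$ is diagonal with entries linearly independent over $\mathbb Q$.

If $g\in\mathcal P_d^n$ belongs to its kernel, then the solution of the variational equation
$$
\dot v=\Lambda v+g(\exp(t\Lambda)\mathbf 1),\qquad v(0)=0,
$$
has zero Taylor series. Hence $g(\exp(t\Lambda)\mathbf 1)=0$. Distinct monomials give distinct exponentials, so $g=0$. Thus $nM$ of the derivatives are algebraically independent.

Given a lifting of order $r$, these derivatives are fixed polynomials in the coefficients of $F_0$ and the entries of $\varphi(\mathbf 1)$. There are $r\binom{r+e}{e}+r\le(r+1)^{e+1}$ such quantities. We conclude as in Theorem 4.2. ∎

Combining these two theorems with Theorems 3.1 and 3.3 gives the trade-off between degree and order.

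**Corollary 4.4.** *Let $2\le e<d$. For almost every system (1.1), the following holds with $\rho$ equal to any of $\underline r_e,r_e,\overline r_e$. It also holds for almost every ODE of degree at most $d$, with $\rho=\overline r_e$ and $m=0$.*

1. *For fixed $d,e,m$ and $n\to\infty$,*
$$
\rho=\Omega\big(n^{(d+1)/(e+1)}\big),\qquad \rho=O\big(n^{\lceil(d+1)/(e+1)\rceil}\big).
$$
2. *For fixed $n,e,m$ and $d\to\infty$, we have $\rho=\Theta(d^{\,n/(e+1)})$.*
3. *For all $n$ and $d>e$,*
$$
(M/4)^{1/(e+1)}\le\rho+1\le16(m+1)n^6d\,M^{1/(e+1)}.
$$

In particular, an optimal quadratization of almost every scalar ODE of degree $d$ has $\Theta(d^{1/3})$ variables. Monomial quadratizations need $\Omega(d^{1/2})$ variables when all coefficients are nonzero, by the counting argument in [1].

## 5. Quadratic-Bilinear Realizations

A QB model must have affine input fields. We now determine how this restriction affects the order. Throughout, $d\ge3$ is fixed, and asymptotic statements refer to $n\to\infty$.

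### 5.1. A fixed number of additive inputs

In this case, the restriction changes only the constant in our upper bound.

**Theorem 5.1.** *Fix $m$. Every system with additive input satisfies $\overline r_{\rm QB}=O(n^{\lceil(d+1)/3\rceil})$. Almost every such system satisfies $\underline r_{\rm QB}=\Omega(n^{(d+1)/3})$.*

*Proof.* The operators $D_1,\dots,D_m$ are constant directional derivatives. Let $\mathcal F$ be spanned by the polynomials in Step 1 of Algorithm 1. It is invariant under these operators and has dimension at most $n\binom{m+d}{d}$. Theorem 3.1 with $e=2$ gives a QB lifting of the stated order. The lower bound follows from Theorem 4.2, since $\underline r_{\rm QB}\ge\underline r_2$. ∎

### 5.2. Fully actuated systems

With $n$ independent additive inputs, a QB lifting must be closed under all partial derivatives.

**Theorem 5.2.** *Let $k=\lceil d/2\rceil$. Every system with additive input, for any $m$, satisfies*
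$$
\overline r_{\rm QB}\le n\binom{n+k-1}{k-1}+\binom{n+k}{k}.
$$
*If $m=q=n$, then almost every such system satisfies*
$$
\underline r_{\rm QB}\ge\frac{n\pi_d}{n\pi_{d-k}+\pi_k}.
$$
*Both bounds are $\Theta(n^k)$.*

*Proof.* Let $\mathcal F$ be spanned by the entries of $f_0$, and put
$$
\mathcal V=\mathcal P_k+\sum_{j=0}^{k-1}\partial^j\mathcal F.
$$
Since $\partial^k\mathcal F\subset\mathcal P_{d-k}\subset\mathcal P_k$, we have $\partial\mathcal V\subset\mathcal V$. Hence $D_i\mathcal V\subset\mathcal V$ for $i\ge1$, and $D_0\mathcal V\subset\mathcal F\mathcal V\subset\mathcal V^2$. This proves the upper bound.

For the lower bound, $B$ and $C$ are almost always invertible. After linear changes of the input and output, we may assume $B=C=I$. Apply Lemma 2.3 with $X_j=D_j=\partial_j$, so that $\psi$ is the identity.

For a QB model of order $r$, write
$$
\sum_{j=1}^nx_jF_j(z)=G(x)z+\hat Bx,
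$$
with $G$ linear in $x$. The definition of $\sigma$ shows that $\varphi=\sigma(z)$ has the components
$$
\varphi^{[a]}=\frac1{a!}\,G(x)^{a-1}\hat Bx,\qquad a\ge1.
$$
For $a\ge k$, the entries of $\varphi^{[a]}$ therefore belong to the ideal generated by the $r$ entries of $\varphi^{[k]}$.

The function $\hat D_0\hat y$ is at most quadratic in $z$. Every term of degree $d$ in $\sigma(\hat D_0\hat y)$ thus contains an entry of some $\varphi^{[a]}$ with $a\ge k$. Consequently,
$$
\sigma(\hat D_0\hat y)^{[d]}=R\,\varphi^{[k]},\qquad R\in\mathcal P_{[d-k]}^{\,n\times r}.
$$
Such products depend polynomially on $r(n\pi_{d-k}+\pi_k)$ coefficients. If this number is less than $n\pi_d$, they all lie in one proper algebraic subset of $\mathcal P_{[d]}^n$.

If $\underline r_{\rm QB}=r$, then by Lemma 2.3, $(D_0y)^{[d]}=f_0^{[d]}$ is a limit of such products and lies in the same subset. This happens only on a null set. Finally, $d-k+1\ge k$, so the lower bound is $\Theta(n^k)$. ∎

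### 5.3. Bilinear inputs

For almost every system with bilinear input, the monomial lifting turns out to be optimal up to a factor depending only on $d$. Counting coefficients is too weak to show this, so we use a rank argument. Set
$$
\delta=(d-1)(d-2)+1,\qquad L=\dim\mathcal P_{(d-2)^2}.
$$
Since $\delta-(d-1)=(d-2)^2$, we have $\pi_\delta/L=\Theta(n^{d-1})$.

**Lemma 5.3.** *Let $\varphi_1,\dots,\varphi_r\in\mathbb R[[x]]$ have no constant term. The components $p(\varphi)^{[\delta]}$, for all polynomials $p$ of degree at most $d-1$, span a space of dimension at most $rL$.*

*Proof.* Each such component is a linear combination of products of at most $d-1$ homogeneous components of the $\varphi_l$. Their degrees add up to $\delta>(d-1)(d-2)$, so one factor has degree at least $d-1$. The span is therefore contained in
$$
\sum_{l=1}^r\ \sum_{a=d-1}^{\delta}\varphi_l^{[a]}\,\mathcal P_{[\delta-a]},
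$$
which has dimension at most $rL$. ∎

**Theorem 5.4.** *Every system with bilinear input satisfies*
$$
\overline r_{\rm QB}\le\binom{n+d-1}{d-1}-1.
$$
*Write its first input field as $f_1(x)=Nx+b$. If $(A,b)$ is controllable and $D_0^{d-2}y_1$ has degree $\delta$, then for almost every $N$,*
$$
\underline r_{\rm QB}\ge\pi_\delta/L .
$$
*In particular, $r_{\rm QB}=\Theta(n^{d-1})$ for almost every system with bilinear input.*

*Proof.* The space $\mathcal V=\mathcal P_{d-1}$ is invariant under affine vector fields, and $D_0\mathcal V\subset\mathcal P_{2d-2}=\mathcal V^2$. This gives the upper bound, essentially as in [5].

Each application of $D_0$ raises the degree by at most $d-1$, so $\delta$ is the largest possible degree of $D_0^{d-2}y_1$. Let $P\ne0$ be its component of degree $\delta$, and let $E_N=(Nx)\cdot\nabla$. Differentiation along $b$ lowers the degree, so
$$
\big(D_1^lD_0^{d-2}y_1\big)^{[\delta]}=E_N^lP. \tag{5.1}
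$$
We claim that, for almost every $N$, these forms with $0\le l<\pi_\delta$ are a basis of $\mathcal P_{[\delta]}$. Their determinant is a polynomial in $N$, so one example suffices.

Each coefficient of $P(Sx)$ is a nonzero polynomial in the matrix $S$. To see this, take $S=v\mathbf 1^T$ with $P(v)\ne0$, which gives $P(v)(x_1+\dots+x_n)^\delta$. We can therefore choose an invertible $S$ for which all these coefficients are nonzero.

Let $N=S\Lambda S^{-1}$, where $\Lambda$ is diagonal with entries linearly independent over $\mathbb Q$. Then $(E_N^lP)\circ S=E_\Lambda^l(P\circ S)$. The monomials are eigenvectors of $E_\Lambda$ with distinct eigenvalues. The Vandermonde determinant proves the claim.

Now consider any QB model of order $r$. The operator $\hat D_0$ raises the degree by at most one, and $\hat D_1$ does not raise it. Hence $\hat D_1^l\hat D_0^{d-2}\hat y_1$ has degree at most $d-1$ for every $l$. By Lemma 5.3, the square matrix with columns
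$$
\sigma\big(\hat D_1^l\hat D_0^{d-2}\hat y_1\big)^{[\delta]},\qquad 0\le l<\pi_\delta,
$$
has rank at most $rL$. For $r=\underline r_{\rm QB}$, Lemma 2.3 shows that the invertible matrix with columns (5.1) is a limit of such matrices. An upper bound on the rank is preserved under limits, so $rL\ge\pi_\delta$.

Finally, both hypotheses hold almost everywhere. This is standard for controllability. For the degree condition, take $y_1\ne0$ and $f_0^{[d]}=y_1^{d-1}x$. Then $P$ is a positive multiple of $y_1^\delta$, so it does not vanish identically on the class. ∎

For cubic systems, the degree condition says that the first entry of $CH_3x^{\otimes3}$ is not identically zero. The bounds become
$$
\frac{n(n+2)}6\le r_{\rm QB}\le\frac{n(n+3)}2 .
$$
For example, the discretized Chafee–Infante equation in [3] has $n=500$ and a QB lifting of order $1000$. Its linear part is an unreduced tridiagonal system controlled at one end, and its cubic term is $-x\circ x\circ x$, with $\circ$ the entrywise product. It therefore satisfies both hypotheses for any nonzero scalar output. After adding a term $uNx$, every exact QB realization has more than $41000$ states, for almost every $N$.

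Lemma 5.3 also separates monomial from general quadratizations.

**Corollary 5.5.** *For almost every $f\in\mathcal P_d^n$, each lifting of degree two of $\dot x=f(x)$ that is spanned by monomials has order at least $\pi_\delta/L=\Theta(n^{d-1})$.*

*Proof.* Let $\mathcal V$ be such a lifting, and let $\ell=x_1+\dots+x_n$. The Leibniz rule gives $D_0\mathcal V^j\subset\mathcal V^{j+1}$, so $D_0^{d-2}\ell\in\mathcal V^{d-1}$. This space is spanned by monomials and hence contains every monomial of $D_0^{d-2}\ell$.

For $f=\ell^{d-1}x$, all monomials of degree $\delta$ occur in $D_0^{d-2}\ell$. The same is therefore true for almost every $f$. Apply Lemma 5.3 to the nonconstant monomials in $\mathcal V$. ∎

Thus, for each $d\ge4$ and almost every ODE, Theorem 3.1 improves on the optimal monomial quadratization by a positive power of $n$.

### 5.4. Nonlinear input fields

A QB lifting need not exist when the input fields are nonlinear [5]. The same obstruction applies to arbitrary models.

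**Proposition 5.6.** *Almost every system (1.1) has $\underline r_{\rm QB}=\infty$.*

*Proof.* Put $c_l=(D_1^ly_1)(0)$. For a QB model of order $r$, the operator $\hat D_1$ preserves the space of affine functions. Hence every Hankel matrix $(\hat c_{i+j})$ has rank at most $r+1$, and so do limits of such matrices.

For $f_1=((1+x_1)^2,0,\dots,0)^T$ and $y_1=x_1$, we have $c_l=l!$ for $l\ge1$. The matrix $((i+j)!)_{i,j=1}^k$ is the Gram matrix of $t,\dots,t^k$ for the weight $\exp(-t)$ on $(0,\infty)$, so it is invertible. Thus each $\det(c_{i+j})_{i,j=1}^k$ is a nonzero polynomial in the system coefficients. Almost everywhere, none of these determinants vanishes. ∎

## 6. Conclusions

We have shown that the cost of the QB form cannot, in general, be removed by a better algorithm. In each class considered, and for fixed $d\ge3$, almost every polynomial system needs a superlinear number of QB states to reproduce its input-output map. This gives a rigorous reason for retaining the polynomial structure, as proposed in [3]. The growth rate is determined for bilinear inputs and for $n$ additive inputs with $n$ outputs. For a fixed number of additive inputs, it is determined when $3\mid d+1$.

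At the same time, monomial liftings can be far from optimal. Using the vector field and its derivatives as variables reduces the order of a quadratization to the cube root of the number of monomials, up to a factor polynomial in $n$ and $d$.

The main open question is whether the ceiling in Theorem 5.1 is necessary. For generic cubic systems with one additive input, we only know that the exponent lies between $4/3$ and $2$. It would also be useful to obtain bounds at a fixed output tolerance, and to combine the new liftings with the stabilization techniques of [7, 8].

## References

[1] F. Alauddin, *Quadratization of ODEs: Monomial vs. non-monomial*, SIAM Undergrad. Res. Online, 14 (2021); arXiv:2011.03959.

[2] P. Benner and T. Breiten, *Two-sided projection methods for nonlinear model order reduction*, SIAM J. Sci. Comput., 37 (2015), pp. B239–B260.

[3] P. Benner and P. Goyal, *Interpolation-based model order reduction for polynomial parametric systems*, arXiv:1904.11891, 2019.

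[4] P. Benner, P. Goyal, and S. Gugercin, *$\mathcal H_2$-quasi-optimal model order reduction for quadratic-bilinear control systems*, SIAM J. Matrix Anal. Appl., 39 (2018), pp. 983–1032.

[5] A. Bychkov, O. Issan, G. Pogudin, and B. Kramer, *Exact and optimal quadratization of nonlinear finite-dimensional non-autonomous dynamical systems*, arXiv:2303.10285, 2023.

[6] A. Bychkov and G. Pogudin, *Optimal monomial quadratization for ODE systems*, arXiv:2103.08013, 2021.

[7] Y. Cai and G. Pogudin, *Dissipative quadratizations of polynomial ODE systems*, arXiv:2311.02508, 2023.

[8] Y. Cai and G. Zardini, *Optimizing Lyapunov certificates via stability-preserving quadratization for polynomial systems*, arXiv:2609.18871, 2026.

[9] D. C. Carothers, G. E. Parker, J. S. Sochacki, and P. G. Warne, *Some properties of solutions to polynomial systems of differential equations*, Electron. J. Differential Equations, 2005, no. 40, pp. 1–17.

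[10] M. Fliess, *Réalisation locale des systèmes non linéaires, algèbres de Lie filtrées transitives et séries génératrices non commutatives*, Invent. Math., 71 (1983), pp. 521–537.

[11] C. Gu, *QLMOR: A projection-based nonlinear model order reduction approach using quadratic-linear representation of nonlinear systems*, IEEE Trans. Comput.-Aided Des. Integr. Circuits Syst., 30 (2011), pp. 1307–1320.

[12] M. Hemery, F. Fages, and S. Soliman, *On the complexity of quadratization for polynomial differential equations*, in Computational Methods in Systems Biology, Springer, 2020, pp. 120–140.

[13] B. Kramer and G. Pogudin, *Discovering polynomial and quadratic structure in nonlinear ordinary differential equations*, arXiv:2502.10005, 2025.

[14] B. Kramer and K. E. Willcox, *Balanced truncation model reduction for lifted nonlinear systems*, arXiv:1907.12084, 2019.

[15] S. Lovett, *Computing polynomials with few multiplications*, Theory Comput., 7 (2011), pp. 185–188.

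[16] N. Nisan and A. Wigderson, *Lower bounds on arithmetic circuits via partial derivatives*, Comput. Complexity, 6 (1996), pp. 217–234.

[17] A. Olivieri, G. Pogudin, and B. Kramer, *Quadratization of autonomous partial differential equations: Algorithmic solutions*, arXiv:2602.22371, 2026.

[18] M. S. Paterson and L. J. Stockmeyer, *On the number of nonscalar multiplications necessary to evaluate polynomials*, SIAM J. Comput., 2 (1973), pp. 60–66.
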